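\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Beyond KKT Conditions in Bregman Divergence Control:\\
A Short Proof of Optimality and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimality of the linear quadratic regulator can be checked by completing a square and summing over time. Hassibi, Hajar, and Ghane extended the regulator to Bregman divergence costs, generated by even, strictly convex penalties that obey a Riccati-like equation, for systems with an invertible state matrix and symmetric noise. Their derivation passes through dynamic programming, an expectation formula for Bregman divergences, and KKT conditions. We give a direct proof of their controller synthesis theorem. Adding two Fenchel--Young inequalities yields a single inequality whose equality case is the controller, and summing it gives both stability and the cost. For i.i.d.\ noise with finite covariance, a bounded version of the same inequality shows that no strictly causal policy, stabilizing or not, has a smaller average cost. No rank condition on the input matrix is needed.
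\end{abstract}

\section{Introduction}

Much of the appeal of linear quadratic control is that a solution of the Riccati equation serves as a certificate. It turns the stage cost into a square plus a telescoping term, and the optimal input is the one that makes the square vanish.

Hassibi, Hajar, and Ghane \cite{HHG} found a family of non-quadratic stochastic problems that also admit an explicit solution. Their main result \cite[Thm.~1]{HHG} concerns even, strictly convex state and control penalties $q$ and $r$, an invertible state matrix $A$, and symmetric noise. It states that if a matrix $M\succ0$ solves a Riccati-like equation in the Fenchel duals, then the feedback $u=\nabla r^*(-2B^\top A^{-\top}Mx)$ is stabilizing and minimizes a long-run average Bregman cost. The argument postulates a value function, inserts it into Bellman's equation, decomposes an expected Bregman divergence, and extracts the controller and the Riccati-like equation from the Karush--Kuhn--Tucker (KKT) conditions.

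The closest related proof is that of the $H_\infty$ counterpart \cite{HGH}. It telescopes Bregman residuals around a stationary point, and then uses Bregman duality and completion of squares, treating non-square $B$ separately. The later work on tracking \cite{HCHH} is finite horizon and again proceeds by dynamic programming.

This paper starts from the Riccati-like equation and uses it as a certificate. The contributions are the following.

\textbf{One Inequality:} The controller, its stability, and its cost are all read off from inequality \eqref{eq:key}. There is no value function ansatz, optimality principle, Bregman expectation lemma, or KKT system, and every $B$ is treated alike.

\textbf{All Causal Policies:} Telescoping leaves a terminal term, which is not examined in \cite{HHG} and cannot be ignored in general \cite{Ara,KMSS}. For i.i.d.\ noise with finite covariance, one tangent-line estimate removes it, with no stability or moment condition on the competing policy.

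The individual tools are not new. Conjugation is known to turn the minimization in dynamic programming into a sum \cite{KM}, and Fenchel--Young is the usual route to weak duality in convex control; see, e.g., \cite{DHS}. Differentiating the sum of the two duals to locate the next state appears in \cite[Lemma~3]{HGH}. Telescoping is the classical verification argument (see \cite[Sec.~III]{KMSS}), and composing a Lyapunov function with a bounded concave function is a familiar device for Markov processes. What we add is their combination into a short and complete proof.

\section{Preliminaries}

\subsection{Notations}
Throughout, $M\succ0$ is a fixed symmetric $n\times n$ matrix, and
\[
|x|:=(x^\top Mx)^{1/2}.
\]
We write $f^*(\eta)=\sup_z\{\eta^\top z-f(z)\}$ for the Fenchel dual of $f$. For $f$ convex and differentiable, the Bregman divergence is $D_f(y,w)=f(y)-f(w)-\nabla f(w)^\top(y-w)\ge0$.

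\subsection{Fenchel Duality}
The only result we import is the following textbook fact \cite[Thms.~23.5, 25.1, 25.5, 26.3]{Roc}.

\begin{lemma}[Fenchel--Young]\label{lem:FY}
Let $f:\R^\ell\to\R$ be strictly convex, and let $f^*$ be finite near $\eta$. Then $f^*$ is continuously differentiable near $\eta$, and
\[
f(z)\ge\eta^\top z-f^*(\eta)\quad\forall z,
\]
with equality if and only if $z=\nabla f^*(\eta)$.
\end{lemma}

\section{The Bregman Controller and Its Verification}

\subsection{Problem Statement}
The state $x_k\in\R^n$ starts at a given $x_0$ and evolves as
\[
x_{k+1}=y_k+w_k,\qquad y_k:=Ax_k+Bu_k.
\]
A \emph{strictly causal policy} chooses each $u_k\in\R^m$ as a measurable function of $w_0,\dots,w_{k-1}$. This includes every sequence of measurable state-feedback laws.

\begin{problem}\label{pb}
Among strictly causal policies, minimize the limit of $J_N/N$ as $N\to\infty$, where
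\[
J_N:=\E\Bigl[\,\sum_{k=0}^{N-1}D_r(u_k,0)+\sum_{k=0}^{N-2}D_q(y_k,-w_k)\Bigr].
\]
\end{problem}

This is the cost of \cite[Thm.~1]{HHG}. When the limit does not exist for a competing policy, we credit that policy with its $\liminf$.

\subsection{Assumptions}

\begin{assumption}\label{as:cost}
The penalties $q:\R^n\to[0,\infty)$ and $r:\R^m\to[0,\infty)$ are differentiable, strictly convex, and even, with $q(0)=r(0)=0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $w_k$ are independent copies of a random vector $w$ that has covariance $W$ and the same law as $-w$.
\end{assumption}

\begin{assumption}\label{as:A}
The matrix $A$ is nonsingular.
\end{assumption}

These are the assumptions of \cite{HHG} without the rank condition on $B$. We have made explicit the differentiability that defines the divergences and the independence of the noise draws. The remaining hypothesis is the Riccati-like equation
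\begin{align}
p^*(\xi)+r^*(B^\top\xi)&=\tfrac14\,\xi^\top AM^{-1}A^\top\xi\quad\forall\xi,\label{eq:ric}\\
p(x)&=q(x)+|x|^2\quad\forall x.\label{eq:p}
\end{align}

By strict convexity, $q$ vanishes only at $0$, so $a:=\min_{|y|=1}q(y)>0$. Convexity gives $q(y)\ge a|y|$ for $|y|\ge1$, and hence
\begin{equation}\label{eq:growth}
|y|\le1+q(y)/a\quad\forall y.
\end{equation}
Likewise $r$ grows at least linearly, so $r^*$ is finite near $0$.

Both duals in \eqref{eq:ric} are nonnegative, so $p^*$ is finite everywhere and $r^*$ is finite on the range of $B^\top$. By convexity, $r^*$ is also finite near each $\eta$ in that range, since $\eta+\zeta$ is the midpoint of $2\eta$ and $2\zeta$. Thus Lemma~\ref{lem:FY} applies to both terms of \eqref{eq:ric}, and
\begin{equation}\label{eq:kappa}
\kappa(x):=\nabla r^*\bigl(-2B^\top A^{-\top}Mx\bigr)
\end{equation}
is well defined and continuous.

\subsection{The Infinite Horizon Problem}
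Under these hypotheses, the proof takes four steps. Set
\[
c_k:=r(u_k)+q(y_k),\qquad S_N:=\sum_{k=0}^{N-1}\E\,c_k,
\]
and $\sigma^2:=\E|w|^2=\tr(MW)$.

\subsubsection{The Key Inequality}
Fix $x$ and let $\xi=2A^{-\top}Mx$, so that $\xi^\top Ax=2|x|^2$. Since $r^*$ is even, we may write $-B^\top$ for $B^\top$ in \eqref{eq:ric}. The value and the gradient of that identity at $\xi$ are
\begin{equation}\label{eq:two}
\begin{aligned}
p^*(\xi)+r^*(-B^\top\xi)&=|x|^2,\\
\nabla p^*(\xi)-B\kappa(x)&=Ax.
\end{aligned}
\end{equation}
For any $u$ and $y=Ax+Bu$, Lemma~\ref{lem:FY} applied to $r$ and to $p$ gives
\begin{align*}
r(u)+p(y)&\ge\xi^\top(y-Bu)-r^*(-B^\top\xi)-p^*(\xi)\\
&=2|x|^2-|x|^2.
\end{align*}
Equality holds exactly when $u=\kappa(x)$ and $y=\nabla p^*(\xi)$. By \eqref{eq:two}, the first condition implies the second. Therefore
\begin{equation}\label{eq:key}
\boxed{\begin{gathered}
r(u)+q(y)\ge|x|^2-|y|^2,\\
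\text{with equality if and only if }u=\kappa(x).
\end{gathered}}
\end{equation}

\subsubsection{Summing Along the Closed Loop}
Let $u_k=\kappa(x_k)$, so that $c_k=|x_k|^2-|y_k|^2$.

Without noise, $y_k=x_{k+1}$. Hence $|x_k|$ is nonincreasing and $\sum_{k\ge1}q(x_k)\le|x_0|^2$. Every limit point of the bounded sequence $x_k$ is then a zero of $q$, so $x_k\to0$. This is global asymptotic stability.

With noise, $\E|x_{k+1}|^2=\E|y_k|^2+\sigma^2$, because $w_k$ is centered and independent of $y_k$. These moments are finite by induction, as $|y_k|\le|x_k|$. Summing gives
\begin{equation}\label{eq:upper}
S_N=N\sigma^2+|x_0|^2-\E|x_N|^2\le N\sigma^2+|x_0|^2.
\end{equation}

\subsubsection{Summing Along Any Other Policy}
Now $\E|x_N|^2$ may be large, so we replace $|x|^2$ by a bounded function. For $\varepsilon>0$, let
\[
g(x):=e^{-\varepsilon^2|x|^2},\qquad h(x):=\frac{1-g(x)}{\varepsilon^2}\in[0,\varepsilon^{-2}].
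\]
As a function of $|x|^2$, $h$ is concave with slope $g(x)\in(0,1]$. Also, $g$ is $\varepsilon$-Lipschitz for $|\cdot|$, since $2se^{-s^2}\le1$.

The slope bound, \eqref{eq:key}, and $c_k\ge0$ give $c_k\ge h(x_k)-h(y_k)$. Concavity, followed by the Lipschitz bound, gives for every $y$
\begin{align*}
h(y+w)-h(y)&\ge g(y+w)\bigl(2y^\top Mw+|w|^2\bigr)\\
&\ge 2g(y)\,y^\top Mw+g(w)|w|^2\\
&\qquad-3\varepsilon|y|\,|w|^2.
\end{align*}
For fixed $y$, the last expression has mean $\sigma_\varepsilon^2-3\varepsilon\sigma^2|y|$, where $\sigma_\varepsilon^2:=\E[g(w)|w|^2]$. Condition on $y_k$, and use $|y_k|\le1+c_k/a$ from \eqref{eq:growth}. The two bounds combine into
\begin{align*}
(1+3\varepsilon\sigma^2/a)\,\E\,c_k\ge{}&\sigma_\varepsilon^2-3\varepsilon\sigma^2\\
&+\E\,h(x_k)-\E\,h(x_{k+1}),
\end{align*}
which holds trivially if $\E\,c_k=\infty$. Summing gives
\[
(1+3\varepsilon\sigma^2/a)\,S_N\ge N(\sigma_\varepsilon^2-3\varepsilon\sigma^2)-\varepsilon^{-2}.
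\]
Divide by $N$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. Since $\sigma_\varepsilon^2\uparrow\sigma^2$ by monotone convergence, every strictly causal policy satisfies
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}S_N/N\ge\sigma^2.
\end{equation}

\subsubsection{Returning to the Bregman Cost}
The penalties are even and their gradients are odd, so $D_r(u,0)=r(u)$ and
\[
\tfrac12\bigl[D_q(y,w)+D_q(y,-w)\bigr]=q(y)+D_q(0,w).
\]
The pairs $(y_k,w_k)$ and $(y_k,-w_k)$ have the same law. Hence $\E\,D_q(y_k,-w_k)=\E\,q(y_k)+d$, where $d:=\E\,D_q(0,w)$. All terms are nonnegative, so no integrability is required. For every policy and $N\ge2$, it follows that
\begin{equation}\label{eq:sandwich}
S_{N-1}+(N-1)d\le J_N\le S_N+(N-1)d.
\end{equation}

Together, the four steps prove \cite[Thm.~1]{HHG} in the following form.

\begin{theorem}[Optimal Controller via Fenchel--Young]\label{thm}
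Suppose that Assumptions \ref{as:cost}--\ref{as:A} hold and that $M\succ0$ satisfies \eqref{eq:ric}--\eqref{eq:p}. Then, for every $x_0$, the feedback
\[
u_k=\kappa(x_k)=\nabla r^*\bigl(-2B^\top A^{-\top}Mx_k\bigr)
\]
has the following properties.
\begin{enumerate}
\item[(i)] It solves Problem~\ref{pb}: under this feedback,
\[
J_N/N\to\lambda:=\tr(MW)+\E\,D_q(0,w)\in[0,\infty],
\]
and $\liminf_N J_N/N\ge\lambda$ under every strictly causal policy.
\item[(ii)] It is stabilizing: without noise the origin is globally asymptotically stable, and with noise $\sup_{N\ge1}\frac1N\sum_{k=1}^N\E|x_k|<\infty$.
\item[(iii)] For each $x$, $\kappa(x)$ is the unique minimizer of $r(u)+p(Ax+Bu)$, and the minimum is $x^\top Mx$.
\end{enumerate}
\end{theorem}

\emph{Proof:} Part (i) follows from \eqref{eq:upper}, \eqref{eq:lower}, and \eqref{eq:sandwich}. The noise-free claim in (ii) was shown in Step~2. The other claim follows from \eqref{eq:upper}, since \eqref{eq:growth} gives $\E|x_{k+1}|\le1+\E\,c_k/a+\sigma$. Part (iii) is \eqref{eq:key}. \hfill\rule{1.2ex}{1.2ex}

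\subsection{Discussion on the Proof}

\textbf{The Role of Step 3:} Steps 1, 2, and 4 replace the whole derivation in \cite{HHG}. Step 1 also runs in the direction that the theorem requires, from the Riccati-like equation to the one-step minimum. Step 3 has no counterpart there, but some argument using the growth of $q$ is necessary. Take $A=2$, $B=1$, $M=3$, $r(u)=u^2$, $W>0$, and $q\equiv0$, which violates only the strict convexity of $q$. Equations \eqref{eq:ric}, \eqref{eq:p}, and \eqref{eq:key} all hold, and $\kappa(x)=-3x/2$ is stabilizing with average cost $3W$. Yet $u\equiv0$ costs nothing.

\textbf{Uniqueness:} A long-run average does not see transients, so even in LQR it has many minimizing policies. Part (iii) is the sense in which $\kappa$ is \emph{the} optimal control law.

\textbf{Infinite Cost:} If $d=\infty$, then every policy has infinite cost in Problem~\ref{pb}. Even then, \eqref{eq:upper} and \eqref{eq:lower} show that $\kappa$ minimizes the part of the average cost that depends on the policy.

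\section{Conclusion}
The Riccati-like equation of Bregman divergence control can be verified much as the classical one is, with the Fenchel--Young inequality in place of the completed square. The value of the equation at $\xi=2A^{-\top}Mx$ bounds the stage cost from below, and its gradient shows that the Bregman controller attains the bound. Under Assumptions \ref{as:cost}--\ref{as:A}, summing this bound and a bounded version of it proves stability and average-cost optimality among all strictly causal policies.

\end{document}
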